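# Efficiency of AIC for piecewise monotone estimation in exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearly isotonic regression estimates a piecewise monotone parameter sequence of a one-parameter exponential family. Its regularization parameter is selected by an AIC that counts the constant pieces of the fit. Outside the Gaussian model, this count has been justified only heuristically, by letting the information in every observation diverge. We study it when that information stays bounded and the sequence becomes long. For continuous families, including the chi-square with one degree of freedom, we prove that AIC asymptotically attains the smallest Kullback–Leibler loss on the regularization path. This holds uniformly over all bounded parameter sequences, provided that the search starts at a regularization level that diverges, however slowly. For integer-valued families such as the binomial and Poisson, the same statement is false: ties create short pieces that bias AIC by a constant multiple of the risk. Counting short pieces fractionally restores efficiency.

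## 1 Introduction

Many sequences increase except at a few unknown points. For normal means of this form, Tibshirani et al. (2011) introduced nearly isotonic regression, which penalizes the total decrease
$$\operatorname{pen}(\vartheta)=\sum_{i=1}^{n-1}(\vartheta_i-\vartheta_{i+1})_+ .$$
They proved by Stein's identity that the number of constant pieces of the fit is unbiased for the degrees of freedom.

Matsuda and Miyatake (2021) extended the estimator to independent observations from
$$p_i(x\mid\theta_i)=h_i(x)\exp\{\theta_i x-w_i\psi(\theta_i)\},\qquad i=1,\dots,n .$$
Write $\ell$ for the log-likelihood. The version of their estimator with bound constraints is
$$\hat\theta_\lambda=\operatorname*{argmin}_{\vartheta\in[\alpha,\beta]^n}\{-\ell(\vartheta)+\lambda\operatorname{pen}(\vartheta)\}.$$
They proposed to select $\lambda$ by minimizing
$$\mathrm{AIC}(\lambda)=-2\ell(\hat\theta_\lambda)+2K_\lambda ,$$
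where $K_\lambda$ is the number of pieces of $\hat\theta_\lambda$. Their derivation requires each observation to be nearly Gaussian. They left a rigorous theory and risk bounds as open problems, noting that the usual argument for AIC does not apply when the number of parameters grows with $n$. The gap matters in their applications. For example, a periodogram ordinate has two degrees of freedom however long the time series is.

A criterion is called *efficient* if the loss of the selected estimator, divided by the smallest loss among the candidates, tends to one in probability. The classical efficiency theory concerns linear estimators (Shibata, 1981; Li, 1987; Kneip, 1994). Tibshirani and Rosset (2019) and Bellec and Zhang (2021) studied tuning by Stein's unbiased risk estimate under Gaussian noise. Fathi et al. (2022) bounded its bias under non-Gaussian noise, with applications to shrinkage and soft thresholding. Ninomiya and Kawano (2016) derived an AIC for the lasso in generalized linear models of fixed dimension. Minami (2020) bounded the risk of Gaussian nearly isotonic regression with an ideally chosen $\lambda$.

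These results do not cover the present problem. Stein's identity fails, the piece count is discontinuous, and the fit has pieces too short for a central limit theorem. Moreover, every error must be negligible relative to a loss that can be as small as $\log n$.

Here we determine when AIC is efficient, with bounded weights $w_i$ and no assumption on the shape of $\theta$. It is efficient in continuous families. In integer-valued families it attains the oracle rate but can lose a constant factor, and a small change in the count removes this loss. The main tool is a resampling argument showing that changing one observation rarely changes a long piece by much.

Section 2 introduces the corrected criterion and proves the positive results. Section 3 proves that AIC is inefficient for integer-valued observations. Section 4 gives applications and Section 5 concludes. The Appendix contains the proof of the key lemma.

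## 2 Main results

### 2.1 Setting and information criteria

Assume that the model is defined, with $\psi''>0$, on an open interval containing $[\alpha,\beta]$. Assume also that
$$1\le w_i\le\bar w,\qquad \theta\in[\alpha_0,\beta_0]^n,\qquad \alpha<\alpha_0<\beta_0<\beta .$$
The value 1 is a normalization, since $\psi$ can be rescaled. We always assume one of the following.

* **(C)** The $X_i$ have Lebesgue densities that are bounded in $L^q$, uniformly in $i$ and $\theta_i$, for some $q>1$.
* **(I)** The $X_i$ and the $w_i$ are integers.

Condition (C) covers the heteroscedastic normal and the scaled chi-square with any fixed degrees of freedom. Condition (I) covers the binomial and Poisson. Positive constants $c,C$ may change between lines. They depend on the model and on the bounds above, but not on $n$, $\theta$ or $\lambda$.

Indices are called sites, and $x(J)=\sum_{i\in J}x_i$ for an interval $J$ of sites. A *piece* of a vector is a maximal interval on which it is constant. A piece is *turning* if it lies above both of its neighbors or below both. Let $V_\lambda$ be the number of turning pieces of $\hat\theta_\lambda$. We allow $\lambda=\infty$, which gives the isotonic fit, and often omit the subscript $\lambda$.

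Put $\eta_i=\psi'(\theta_i)$, $\varepsilon_i=X_i-w_i\eta_i$ and $v=\hat\theta_\lambda-\theta$. The Kullback–Leibler loss, the risk and the optimism are
$$L_\lambda=\sum_i w_i\{\psi(\hat\theta_{\lambda,i})-\psi(\theta_i)-\eta_iv_i\},\qquad R_\lambda=\mathrm EL_\lambda,\qquad \Gamma_\lambda=\sum_i\varepsilon_iv_i .$$
Then $c\|v\|^2\le L_\lambda\le C\|v\|^2$ and $\ell(\hat\theta_\lambda)-\ell(\theta)=\Gamma_\lambda-L_\lambda$. Hence
$$\tfrac12\mathrm{AIC}(\lambda)+\ell(\theta)=L_\lambda+(K_\lambda-\Gamma_\lambda).\tag{1}$$
Thus the question is how well $K_\lambda$ approximates $\Gamma_\lambda$, whose mean is the covariance penalty of Efron (2004).

For $M\ge1$, define the fractional count
$$K^M_\lambda=\sum_{A}\min\{1,w(A)/M\},$$
where $A$ runs over the pieces of $\hat\theta_\lambda$. For $\lambda,n\ge3$, set
$$\Lambda=\log\min(\lambda,n),\qquad M_\lambda=\lfloor\sqrt\Lambda\rfloor,\qquad K^*_\lambda=K^{M_\lambda}_\lambda .$$
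The corrected criterion is
$$\mathrm{AIC}^*(\lambda)=-2\ell(\hat\theta_\lambda)+2K^*_\lambda .$$

We use two facts from Matsuda and Miyatake (2021, Lemma 1, Theorem 1 and Proposition 1). Let $f$ minimize $\sum_i(w_if_i^2/2-X_if_i)+\lambda\operatorname{pen}(f)$ over $\mathbb R^n$, and put $a=\psi'(\alpha)$ and $b=\psi'(\beta)$. First,
$$\hat\theta_{\lambda,i}=g(f_i),\qquad g(y)=(\psi')^{-1}(\min\{\max(y,a),b\}).$$
Second, pieces of $f$ merge but never split as $\lambda$ increases.

Let $A_i$ be the piece of $f$ containing $i$. The fractional count for $f$ is
$$N^M=\sum_i w_i\kappa^M_i,\qquad \kappa^M_i=1/\max\{w(A_i),M\}.$$
It is nonincreasing in both $\lambda$ and $M$, and $N=N^1\ge K$ is the number of pieces of $f$. The pieces of $f$ and $\hat\theta$ containing $i$ agree if $f_i\in(a,b)$, and otherwise $|v_i|\ge c$. Therefore
$$|K^M-N^M|\le CL/M.\tag{2}$$

### 2.2 Accuracy of the penalty

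Let $\mathrm{TV}(\vartheta)=\sum_i|\vartheta_{i+1}-\vartheta_i|$ and $T_\lambda=1+\mathrm E\,\mathrm{TV}(\hat\theta_\lambda)$. Put $\gamma=1-1/q$ under (C) and $\gamma=1$ under (I). Fix $p=1000/\gamma$ and write $\rho=\Lambda^{1/p}$. The symbol $1_{(\mathrm I)}$ is one under (I) and zero under (C). All our results rest on the next lemma, which is proved in the Appendix.

**Lemma 1.** *Suppose that $\min(\lambda,n)\ge C$. For every integer $1\le M\le\sqrt\lambda$:*

(a) $\mathrm E|\Gamma-N^M|\le C(\rho^3M^{-1/5}R+MT)$.

(b) $T\le C\rho^3R/\Lambda$, $\ 0\le\mathrm E\Gamma\le C\rho^2R$, *and* $\operatorname{Var}L+\operatorname{Var}\Gamma\le C\rho^2R$.

(c) $\mathrm E[K-K^M]\le C\rho^2M^2\Lambda^{-\gamma/2}R+1_{(\mathrm I)}\mathrm EV$, *and* $\mathrm EV\le CR$.

(d) $cn/\lambda^2\le R\le C\{n/\lambda^2+\lambda(1+\operatorname{pen}(\theta))\}$.

**Theorem 1.** *If $\min(\lambda,n)\ge C$, then*
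$$\mathrm E|K^*_\lambda-\Gamma_\lambda|\le C\Lambda^{-c}R_\lambda,\qquad \mathrm E|K_\lambda-\Gamma_\lambda|\le C\Lambda^{-c}R_\lambda+1_{(\mathrm I)}\mathrm EV_\lambda .$$

*Proof.* By (2) and Lemma 1(a,b),
$$\mathrm E|K^M-\Gamma|\le C\rho^3(M^{-1/5}+M/\Lambda)R.$$
For the first bound take $M=M_\lambda$. For the second take $M=\lceil\Lambda^{\gamma/8}\rceil$ and add Lemma 1(c). ∎

By (1), $\tfrac12\mathrm{AIC}^*(\lambda)+\ell(\theta)$ estimates the loss with vanishing relative error as $\Lambda\to\infty$. Under (C), the same holds for AIC.

### 2.3 Efficiency

Fix a lower limit $\underline\lambda\ge3$ and put $\underline\Lambda=\log\min(\underline\lambda,n)$. Both criteria are lower semicontinuous, so they attain their minima on $[\underline\lambda,\infty]$.

**Theorem 2.** *Let $\hat\lambda$ minimize over $[\underline\lambda,\infty]$ either* AIC *under* (C)*, or* $\mathrm{AIC}^*$ *under* (C) *or* (I)*. For every $\theta\in[\alpha_0,\beta_0]^n$, with probability at least $1-C\underline\Lambda^{-c}$,*
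$$L_{\hat\lambda}\le(1+C\underline\Lambda^{-c})\inf_{\lambda\ge\underline\lambda}\min(L_\lambda,R_\lambda).$$
*For* AIC *under* (I)*, the ratio of $L_{\hat\lambda}$ to this infimum is $O_P(1)$, uniformly in $\theta$, as $\underline\Lambda\to\infty$.*

*Proof.* We may assume that $\underline\Lambda$ is large. Put $\delta=\underline\Lambda^{-1/125}$. We first show that, with probability at least $1-C\delta$,
$$|L_\lambda-R_\lambda|\le C\delta R_\lambda\quad\text{and}\quad K^*_\lambda\ge\Gamma_\lambda-C\delta R_\lambda\qquad\text{for all }\lambda\ge\underline\lambda.\tag{3}$$

The penalty $\operatorname{pen}(\hat\theta_\lambda)$ is nonincreasing in $\lambda$. Strong convexity of the objective therefore gives
$$\ell(\hat\theta_\lambda)-\ell(\hat\theta_{\lambda'})\ge c\|\hat\theta_\lambda-\hat\theta_{\lambda'}\|^2,\qquad\lambda\le\lambda'.\tag{4}$$
In particular, $G(\lambda)=\mathrm E\Gamma_\lambda-R_\lambda$ is nonincreasing. Both $G$ and $R$ are continuous on $[\underline\lambda,\infty]$. Let $\lambda_*$ minimize $R$, and put $R_*=R_{\lambda_*}$.

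For $j\ge0$, let $r_j=2^jR_*$ and $\mathcal S_j=\{\lambda\ge\underline\lambda:r_j\le R_\lambda\le2r_j\}$. This compact set is empty unless $r_j\le Cn$. Let $\Lambda_j$ be the value of $\Lambda$ at its smallest element. By Lemma 1(b) and monotonicity, $-2r_j\le G\le C\Lambda_j^{2/p}r_j$ on $\mathcal S_j$. Hence $\mathcal S_j$ is covered by at most $C\Lambda_j^{2/p}\delta^{-2}$ intervals $[\lambda',\lambda'']$ with endpoints in $\mathcal S_j$ and $G(\lambda')-G(\lambda'')\le\delta^2r_j$.

Let $\lambda$ be one of these endpoints. Comparing the objective at $\hat\theta_\lambda$ with its value at an independent copy of $\hat\theta_{\lambda_*}$ gives
$$\mathrm E\operatorname{pen}(\hat\theta_\lambda)\le\mathrm E\operatorname{pen}(\hat\theta_{\lambda_*})+(R_*+\mathrm E\Gamma_\lambda)/\lambda .$$
Since $\operatorname{pen}\le\mathrm{TV}\le2\operatorname{pen}+\beta-\alpha$, Lemma 1(b,d) yields
$$\omega:=T_\lambda/R_\lambda+1/\lambda\le C\min(\rho^3/\Lambda,\ \pi_j),\qquad\pi_j=2^{-j}+(r_j/n)^{1/4}.$$
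Take $M=\max(M_\lambda,\lfloor\omega^{-1/2}\rfloor)$. Then $M\le\sqrt\lambda$ and $c\omega^{-1/2}\le M\le C\rho^2\omega^{-1/2}$. Also $N^{M_\lambda}\ge N^M$ and $1/R\le\omega$. By Lemma 1(a,b),
$$\mathrm E\big[(\Gamma-N^{M_\lambda})_++|L-R|+|\Gamma-\mathrm E\Gamma|\big]\le C\rho^3\omega^{1/10}r_j\le C\Lambda_j^{4/p-1/20}\pi_j^{1/20}r_j .$$
By Markov's inequality, the expression in brackets is at most $\delta^2r_j$ at every endpoint and for every $j$, except with probability
$$C\delta^{-4}\sum_j\Lambda_j^{6/p-1/20}\pi_j^{1/20}\le C\delta^{-4}\underline\Lambda^{-1/25}=C\delta .$$

Outside this exceptional event, take $\lambda\in\mathcal S_j\cap[\lambda',\lambda'']$. The log-likelihood falls by at most $5\delta^2r_j$ over $[\lambda',\lambda'']$. By (4), $\|\hat\theta_\lambda-\hat\theta_{\lambda''}\|^2\le C\delta^2r_j$. Hence $|L_\lambda-L_{\lambda''}|\le C\delta r_j$, and then $|\Gamma_\lambda-\Gamma_{\lambda''}|\le C\delta r_j$. The same argument in expectation gives $|R_\lambda-R_{\lambda''}|\le C\delta r_j$. Finally, $N_\lambda^{M_\lambda}\ge N_{\lambda''}^{M_{\lambda''}}$. Together with (2), this proves (3).

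Let $\tilde K\ge K^*$ be the count used by the criterion. Comparing $\hat\lambda$ with $\lambda_*$ through (1) and (3) gives
$$(1-C\delta)R_{\hat\lambda}\le(1+C\delta)R_*+|\tilde K_{\lambda_*}-\Gamma_{\lambda_*}| .$$
By Theorem 1, the last term has mean at most $C\underline\Lambda^{-c}R_*$, except for AIC under (I). In that case its mean is at most $CR_*$, by Lemma 1(c). Markov's inequality and the first part of (3) finish the proof. ∎

**Remark 1.** The lower limit costs nothing if $\underline\lambda^2=o(n)$ and $\inf_{\lambda\ge0}R_\lambda=o(n/\underline\lambda^2)$. Indeed, the proof of Lemma 3 below shows that, with probability tending to one, $L_\lambda\ge cn/\underline\lambda^2$ for all $\lambda\le\underline\lambda$. For example, $\underline\lambda=\log n$ gives efficiency relative to the whole path whenever the oracle risk is $o(n/\log^2n)$.

**Remark 2.** Some lower limit is needed in general. Take Bernoulli data with $\theta=0$ and $[\alpha,\beta]=[-2,2]$. Then $\mathrm{AIC}(0)/(2n)\to\log(1+e^{-2})+1/2<\log2$. On the other hand, (1) gives $\mathrm{AIC}(\lambda)/2\ge n\log2-C\sqrt{nL_\lambda}$. Thus the unrestricted minimizer of AIC has loss of order $n$.

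## 3 Integer-valued observations

The term $\mathrm EV_\lambda$ in Theorem 1 cannot be dropped. A random walk on a lattice has a fixed positive chance of attaining a deep local minimum twice within a few steps. The fit then has a short piece between the two minima, and AIC charges it a full degree of freedom.

**Theorem 3.** *Assume* (I) *with equal weights $w_i=w$. Fix $\theta^0\in[\alpha_0,\beta_0)$ such that $\eta^0=\psi'(\theta^0)$ is rational. There is $c>0$ such that the following hold as $n\to\infty$.*

(a) *If $\theta_i=\theta^0$ for all $i$, $\lambda\to\infty$ and $\lambda\le n^{1/3}$, then eventually $\mathrm E[K_\lambda-\Gamma_\lambda]\ge cR_\lambda$.*

(b) *Let $\underline\lambda\to\infty$ with $\underline\lambda\le n^{1/4}$, and let $\hat\lambda$ minimize* AIC *over $[\underline\lambda,\infty]$. There are parameter sequences with exactly one drop for which*
$$\mathrm P\Big(L_{\hat\lambda}\ge(1+c)\inf_{\lambda\ge\underline\lambda}L_\lambda\Big)\to1 .$$

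*Proof.* Suppose that $\theta_i=\theta^0$ for $i\le n/3$. Let $\underline\lambda\le\bar\lambda$ both diverge, with $\bar\lambda^2=o(n)$. We claim that, with probability tending to one,
$$K_\lambda-K^*_\lambda\ge cn/\bar\lambda^2\qquad\text{for all }\lambda\in[\underline\lambda,\bar\lambda].\tag{5}$$

Choose support points $x_-<w\eta^0<x_+$ and positive integers $r,s$ with $r(w\eta^0-x_-)=s(x_+-w\eta^0)$. Consider the walk $Y_j=\sum_{i\le j}(X_i-w\eta^0)$. By the central limit theorem, with probability at least $c$, a stretch of $\lceil\bar\lambda^2\rceil$ steps has its minimum more than $\bar\lambda$ below both end values.

At the first minimum of such a stretch, insert $r$ copies of $x_-$, then $s$ of $x_+$, then $r$ of $x_-$, then $s$ of $x_+$. This map is injective and multiplies probabilities by a constant. So a stretch of $\lceil\bar\lambda^2\rceil+2(r+s)$ steps has probability at least $c$ of the following event: its minimum $Y_{\min}$ lies more than $\bar\lambda$ below both end values and is attained exactly at two times $j_1$ and $j_2=j_1+r+s$.

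Put $F_j=\sum_{i\le j}w(f_i-\eta^0)$. By the optimality conditions (7) in the Appendix, $Y_j-\lambda\le F_j\le Y_j$. Moreover, $F_j=Y_j$ at an upward jump of $f$, and $F_j=Y_j-\lambda$ at a downward jump. On the event above, the first and last minimizers of $F$ in the stretch are interior, so they are upward jumps. Hence they are $j_1$ and $j_2$, and $\min F=Y_{\min}$.

If $F$ were not constant between $j_1$ and $j_2$, there would be a downward jump $j$ between them. For large $\lambda$ this gives $F_j=Y_j-\lambda<Y_{\min}$, which is impossible. Thus $(j_1,j_2]$ is a piece of length $r+s$ and value $\eta^0$. It eventually contributes at least $1/2$ to $K-K^*$. The law of large numbers over disjoint stretches proves (5).

Part (a) follows from (5) with $\underline\lambda=\bar\lambda=\lambda$, Theorem 1 and Lemma 1(d).

For (b), we add a bump of real length $m\in[n^{1/4},C_1n^{1/3}]$ to the constant sequence $\theta^0$, with $C_1$ chosen below. Set $\theta_i=\beta_0$ on the $\lfloor m\rfloor$ sites ending at $\lfloor n/2\rfloor$. At the preceding site use $\theta^0+(m-\lfloor m\rfloor)(\beta_0-\theta^0)$. Choose $C_2\ge1$ so that $\sum_iw(\eta_i-\eta^0)\le C_2m/2$. For $\lambda\ge C_2m$,
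$$\mathrm E(f_i-\eta^0)^2\le C\Big(\frac1{\lambda^2}+\frac1i+\frac1{n+1-i}+\frac{m^2}{n^2}\Big).\tag{6}$$

To see this, let $J$ be the component of $\{j:f_j\ge f_i\}$ containing $i$. If $J$ avoids $1$ and $n$, then (7) gives $w|J|(f_i-\eta^0)\le\varepsilon(J)-\lambda/2$, and the bound (9) in the Appendix applies. Otherwise (7) gives $w(f_i-\eta^0)\le\varepsilon(J)/|J|+Cm/n$, because such an interval meets the bump only if $|J|\ge n/3$. Doob's inequality on dyadic ranges of $|J|$ then gives the two middle terms. The lower tail is handled in the same way with $\{j:f_j\le f_i\}$.

Let $D$ be the loss at one site when $\beta_0$ is estimated by $\theta^0$. By (6), uniformly in $m$,
$$R_\infty=(1+o(1))mD,\qquad\inf_{\lambda\ge C_2m}R_\lambda\ge(1-o(1))mD .$$
Put $R_*=\min_{\lambda\ge\underline\lambda}R_\lambda$. At $m=n^{1/4}$, the lower bound in Lemma 1(d) excludes $\lambda\le C_2m$, so $R_*/(mD)\to1$. The upper bound at $\lambda=n^{1/3}$ gives $R_*\le Cn^{1/3}$ for every $m$. Choose $C_1$ so that $R_*/(mD)\le1/2$ at $m=C_1n^{1/3}$. By continuity, for any fixed $\delta\in(0,1/2)$ and large $n$, some $m$ satisfies $R_*=(1-\delta)mD$.

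Apply (5) with $\bar\lambda=C_1C_2n^{1/3}$. Together with (1) and (3), it shows that, with probability tending to one,
$$\tfrac12\mathrm{AIC}(\lambda)+\ell(\theta)\ge(1-\delta-o(1))mD+c_1n^{1/3}\qquad(\underline\lambda\le\lambda\le C_2m),$$
where $c_1>0$ does not depend on $\delta$. Since $V_\infty=0$, Theorem 1 and (3) give
$$\tfrac12\mathrm{AIC}(\infty)+\ell(\theta)=(1+o_P(1))mD.$$
Take $\delta<c_1/(2C_1D)$. Then $\hat\lambda>C_2m$ with probability tending to one. By (3), $L_{\hat\lambda}\ge(1-o_P(1))mD$, whereas $\inf_{\lambda\ge\underline\lambda}L_\lambda=(1-\delta+o_P(1))mD$. ∎

## 4 Applications

### 4.1 Risk bounds with data-driven tuning

**Corollary 1.** *Suppose that $\theta$ consists of at most $m$ nondecreasing segments, and that $\underline\lambda\to\infty$ with $\underline\lambda\le(n/m)^{1/3}$. Under* (C) *or* (I)*, and for either criterion,*
$$L_{\hat\lambda}/n=O_P\{(m/n)^{2/3}\}.$$

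*Proof.* We have $\operatorname{pen}(\theta)\le Cm$. Apply Lemma 1(d) at $\lambda=(n/m)^{1/3}$, and then Theorem 2. ∎

This is the classical rate for sequences of total variation of order $m$ (Mammen and van de Geer, 1997). It is attained here without knowledge of $m$, and with no condition on the lengths of the segments or the growth within them. Minami (2020) gives Gaussian upper and lower bounds for piecewise monotone sequences.

### 4.2 Spectrum estimation

In the Whittle model, periodogram ordinates are independent scaled chi-square variables with two degrees of freedom. Condition (C) holds. Hence, within that model, the original AIC is efficient for every spectral density that stays in a compact subset of the interior of the imposed bounds. The same is true for estimating variances from squared Gaussian residuals, which have one degree of freedom.

### 4.3 Least squares with non-Gaussian errors

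Besides (C) or (I), the proofs of Theorems 1 and 2 use only independence, a uniform exponential moment, and the relations $\mathrm EX_i=w_i\psi'(\theta_i)$ and $\operatorname{Var}X_i=w_i\psi''(\theta_i)$. They therefore hold for quasi-likelihoods. Taking $\psi$ quadratic shows that the $C_p$ rule of Tibshirani et al. (2011), applied to the bounded fit over $[\underline\lambda,\infty]$, is efficient in squared error. It suffices that the errors are i.i.d. and centered, with known variance, a bounded density and exponential tails.

## 5 Conclusion

The number of pieces is an asymptotically correct penalty for nearly isotonic regression in continuous exponential families, even when no observation is close to Gaussian. In integer-valued families, ties make it too large, and discounting short pieces repairs it. In both cases, the appropriate criterion matches the best point on the path uniformly over bounded parameter sequences.

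The error bounds decay only as a small power of a logarithm, so they say little about the best discount for a given sample size. The proofs also use the bound constraints and the total order of the sites. Sharp error rates and an extension to partial orders remain open.

## References

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Dai, R., H. Song, R. F. Barber and G. Raskutti (2020). The bias of isotonic regression. *Electron. J. Stat.* 14.

Davies, P. L. and A. Kovac (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* 99.

Fathi, M., L. Goldstein, G. Reinert and A. Saumard (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* 50.

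Gao, C., F. Han and C.-H. Zhang (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48.

Goldstein, L. and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15.

Mammen, E. and S. van de Geer (1997). Locally adaptive regression splines. *Ann. Statist.* 25.

Matsuda, T. and Y. Miyatake (2021). Piecewise monotone estimation in one-parameter exponential family. arXiv:2108.13010.

Minami, K. (2020). Estimating piecewise monotone signals. *Electron. J. Stat.* 14.

Ninomiya, Y. and S. Kawano (2016). AIC for the Lasso in generalized linear models. *Electron. J. Stat.* 10.

Rossellini, R., R. F. Barber, Z. Ren and J. A. Soloff (2026). An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301.

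Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* 68.

Tibshirani, R. J., H. Hoefling and R. Tibshirani (2011). Nearly-isotonic regression. *Technometrics* 53.

Tibshirani, R. J. and S. Rosset (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* 114.

Zhang, T. and S. Chatterjee (2023). Element-wise estimation error of generalized fused lasso. *Bernoulli* 29.

## Appendix A. Background

Throughout the Appendix, $\lambda$ is finite and $\min(\lambda,n)$ exceeds a large constant. For each sample, the fit is constant for large $\lambda$, so Lemma 1 extends to $\lambda=\infty$ by dominated convergence. We first measure errors against
$$S=R+\mathrm EN\ge1,$$
and compare $S$ with $R$ at the end.

### A.1 Dependence of the fit on the data

For data $x$, put $u_j=\sum_{i\le j}(x_i-w_if_i)$. The fit $f=f(x)$ is characterized by
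$$u_0=u_n=0,\quad0\le u_j\le\lambda,\quad u_j=0\text{ if }f_j<f_{j+1},\quad u_j=\lambda\text{ if }f_j>f_{j+1}.\tag{7}$$
This is a taut string description (Mammen and van de Geer, 1997; Davies and Kovac, 2001). The slack $d_j=\min(u_j,\lambda-u_j)$ vanishes at every jump and at $j=0,n$.

**Lemma 2.** *The following hold for arbitrary positive weights.*

(a) $|u_j(x)-u_j(x')|\le\max_J|x(J)-x'(J)|$.

(b) *As a function of $x_i$, $f$ is continuous and piecewise linear, with derivative $1_{A_i}/w(A_i)$ outside finitely many points. Thus $f_{j+1}-f_j$ is nondecreasing in $x_i$ for $j<i$ and nonincreasing for $j\ge i$. In particular, the values of $x_i$ for which $f$ is constant on a given interval of sites form an interval.*

(c) *If $f(x)$ is constant on an interval $W$, it equals the fit obtained by contracting $W$ to one site with weight $w(W)$ and datum $x(W)$.*

*Proof.* (a) Put $\Sigma_j=\sum_{i\le j}(x_i-x_i')$ and
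$$F_j=\sum_{i\le j}w_i(f_i-f_i')=\Sigma_j-(u_j-u_j').$$
If the last maximizer $j$ of $F$ is interior, then $f_j-f_{j+1}>f'_j-f'_{j+1}$, so $u_j\ge u'_j$ by (7). Thus $\max F\le\max\Sigma$, which also holds if $j\in\{0,n\}$. Similarly $\min F\ge\min\Sigma$. Hence $|\Sigma_j-F_j|\le\max\Sigma-\min\Sigma$.

(b) Fix the signs of all $f_{j+1}-f_j$. Then the value on a piece $A$ is $x(A)/w(A)$ plus a constant, and the remaining conditions are linear inequalities in $x$. So each of the finitely many sign patterns holds on an interval of values of $x_i$. Continuity follows from (a).

(c) Contraction is the same as minimizing over vectors that are constant on $W$. ∎

### A.2 Bounds on the noise

The $\varepsilon_i$ have variances bounded away from zero, and $\mathrm Ee^{s\varepsilon_i}\le e^{Cs^2}$ for $|s|\le c$. Let $W$ be an interval of $m$ sites, and put $Z(W)=\max_{J\subset W}|\varepsilon(J)|$. Doob's inequality and the Berry–Esseen theorem give
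$$\mathrm P(Z(W)\ge r\sqrt m)\le Ce^{-cr},\qquad\sup_s\mathrm P(|\varepsilon(W)-s|\le B)\le CB/\sqrt m\quad(B\ge1).\tag{8}$$

The next quantity is of the kind used in pointwise bounds for total variation denoising (Zhang and Chatterjee, 2023). For independent centered $\xi_i$ with $\|\xi_i\|_{12}\le C$, put
$$\mu_i(\xi)=\max_{J\ni i}\frac{(|\xi(J)|-\lambda/2)_+}{|J|},\qquad \mu_i=\mu_i(\varepsilon).$$
Then
$$|\xi(J)|\le\lambda/2+|J|\min_{i\in J}\mu_i(\xi),\qquad\|\mu_i(\xi)\|_4\le C/\lambda.\tag{9}$$
For the moment bound, let $Y_k$ be the maximum of $|\xi(J)|$ over $J\ni i$ with $|J|\le2^k$. The Rosenthal and Doob inequalities give $\|Y_k\|_{12}\le C2^{k/2}$. Since $(y-\lambda/2)_+\le\min(y,4y^3/\lambda^2)$ for $y\ge0$,
$$\|\mu_i(\xi)\|_4\le C\sum_k\min(2^{-k/2},2^{k/2}/\lambda^2)\le C/\lambda.$$

### A.3 Excursions and elementary risk bounds

An *excursion* is a component of $\{\hat\theta>s\}$ or $\{\hat\theta<s\}$, with $s\in(\alpha,\beta)$, that contains neither $1$ nor $n$. On an excursion $J$ of the first type, (7) gives $\sum_{i\in J}(X_i-w_if_i)=\lambda$, and $f_i\ge\psi'(\hat\theta_i)$ on $J$. The second type is symmetric. Hence every excursion satisfies
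$$\lambda\le|\varepsilon(J)|+C\sum_{i\in J}|v_i|,\qquad\text{and so}\qquad\lambda/2\le\sum_{i\in J}(\mu_i+C|v_i|).\tag{10}$$

Call an interval $U$ with $|U|\le3\sqrt\lambda$ *tame* if $\sum_{i\in U}|\varepsilon_i|\le\lambda/2$. By (10), a tame interval contains no excursion, so $\hat\theta$ is monotone on it. For $|U|\le3\sqrt\lambda$, Chernoff's bound gives
$$\mathrm P\Big(\sum_{i\in U}|\varepsilon_i|>\lambda/4\Big)\le e^{-c\lambda}.\tag{11}$$

**Lemma 3.** *We have $n/\lambda^2+\mathrm EV\le C(R+1)$ and $R\le C\{n/\lambda^2+\lambda(1+\operatorname{pen}(\theta))\}$.*

*Proof.* By (8), on an interval $J$ of $\lceil C\lambda^2\rceil$ sites, $|\varepsilon(J)|\ge2\lambda$ with probability at least $1/2$. On this event, (7) gives $|\sum_Jw_i(f_i-\eta_i)|\ge\lambda$. The same bound holds for the fit at every smaller regularization parameter. Since $v_i^2\ge c\min\{1,(f_i-\eta_i)^2\}$, it follows that $\sum_Jv_i^2\ge c$. Summing over disjoint intervals gives $n/\lambda^2\le C(R+1)$.

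Turning pieces are disjoint excursions. By (10),
$$V\le\frac2\lambda\sum_i(\mu_i+C|v_i|)\le\frac n{\lambda^2}+\sum_i(\mu_i+C|v_i|)^2,$$
and (9) bounds the mean.

For the last claim, write $v_+=\int_0^\infty1_{\{v>t\}}\,dt$ as a positive combination of indicators of components of level sets, and do the same for $v_-$. The coefficients sum to
$$\tfrac12\{\mathrm{TV}(v)+|v_1|+|v_n|\}\le\operatorname{pen}(\hat\theta)+\operatorname{pen}(\theta)+C.$$
By (9), $\Gamma\le\frac\lambda2\{\operatorname{pen}(\hat\theta)+\operatorname{pen}(\theta)+C\}+\|v\|\|\mu\|$. Optimality gives $L\le\Gamma+\lambda\operatorname{pen}(\theta)-\lambda\operatorname{pen}(\hat\theta)$. Combining these gives $L\le C\lambda(1+\operatorname{pen}(\theta))+C\|\mu\|^2$. ∎

In particular, $ne^{-c\lambda}\le CS/\lambda$.

## Appendix B. Stability of the pieces

Let $\mathcal O(i,k)$ be the event that $d_j\le\sqrt k$ for some $j\in\{0,\dots,n\}$ with $|j-i|\le k$. On this event the fit is close to having a jump near $i$. Dai et al. (2020) bounded the probability of a jump of isotonic regression for locally nearly constant signals. The next lemma instead compares near-jumps with actual jumps, which requires no condition on the signal.

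**Lemma 4.** *For all $k\ge1$, $Q(k):=\sum_i\mathrm P(\mathcal O(i,k))\le CkS$.*

*Proof.* Let $r_0$ be a large integer, and let $k\ge k_0(r_0)$ be an integer. For $2k<i\le n-2k$, put
$$I^-=(i-2k,i-k],\qquad I^+=(i+k,i+2k],\qquad W=(i-2k,i+2k].$$
Obtain $X'$ from $X$ by resampling the coordinates in $I^-\cup I^+$. Primes refer to $X'$. Let $Z=Z(I^-)+Z(I^+)$.

Suppose that both $f$ and $f'$ are constant on $W$. By Lemma 2(b,c), either $f'\ge f$ everywhere or $f'\le f$ everywhere. Put $\Delta^\pm=X'(I^\pm)-X(I^\pm)$. For $|j-i|\le k$,
$$u'_j-u_j=\Delta^--\sum_{l\le j}w_l(f'_l-f_l)=-\Delta^++\sum_{l>j}w_l(f'_l-f_l).$$
Thus $u_j'-u_j$ lies between $\Delta^-$ and $-\Delta^+$.

Now condition on $X$ in $\mathcal O(i,k)\cap\{Z\le r_0\sqrt k\}$. Suppose that $u_j\le\sqrt k$ for some $|j-i|\le k$; the case $u_j\ge\lambda-\sqrt k$ is symmetric. By the Berry–Esseen theorem, with conditional probability at least $c(r_0)>0$, both $\Delta^-$ and $-\Delta^+$ are less than $-\sqrt k$. If both fits were then constant on $W$, we would have $u_j'<0$. Hence
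$$c(r_0)\,\mathrm P(\mathcal O(i,k),\,Z\le r_0\sqrt k)\le2\,\mathrm P(f\text{ is not constant on }W).$$
The right side sums over $i$ to at most $8k\,\mathrm EN$.

Next let $r\ge r_0$ be an integer. Suppose that $\mathcal O(i,k)$ holds, $r\sqrt k<Z\le(r+1)\sqrt k$ and $Z'\le r_0\sqrt k$. By Lemma 2(a), $X'$ satisfies $\mathcal O(i,16r^2k)$. The condition on $Z'$ is independent of $X$ and has probability at least $1/2$. Also, $X'$ is independent of $Z$. By (8),
$$Q(k)\le4k+\frac{8kS}{c(r_0)}+C\sum_{r\ge r_0}e^{-cr}Q(16r^2k),$$
where $C$ and $c$ do not depend on $r_0$. Choose $r_0$ so that $16C\sum_{r\ge r_0}r^2e^{-cr}\le1/2$. The supremum of $Q(k)/k$ over integers $k\ge k_0$ is finite, so the last inequality bounds it by a constant times $S$. Other values of $k$ follow by monotonicity. ∎

For a fixed site $i$, an argument $(t)$ will mean that $\varepsilon_i$ is replaced by $t$. Let $H_i=\max_{J\ni i}|J|^{-1}\sum_{j\in J}|v_j|$. For $B\ge1$, define
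$$\Omega^M_i(B)=\sup_{|s|,|t|\le B}|\kappa^M_i(s)-\kappa^M_i(t)|,\qquad\bar\kappa_i(B)=\sup_{|t|\le B}\kappa^1_i(t),\qquad\bar H_i(B)=\sup_{|t|\le B}H_i(t).$$
None of these depends on $X_i$. By Lemma 2(b),
$$\|v(s)-v(t)\|^2\le CB^2\bar\kappa_i(B),\qquad|s|,|t|\le B.\tag{12}$$

**Lemma 5.** *For $M,B\ge1$,*
$$\sum_i\mathrm E\,\Omega^M_i(B)\le CB^3M^{-1/5}S,\qquad\sum_i\mathrm E[\bar\kappa_i(B)+\bar H_i(B)^2]\le CB^5S .$$

*Proof.* We may assume that $\mathrm P(|\varepsilon_i|\le B)\ge1/2$. We can then restrict to $|\varepsilon_i|\le B$ at the cost of a factor two.

Let $\mathcal P^\pm(i,k)$ be the event that $i\pm k\in A_i(t)$ for some but not all $t\in[-B,B]$. Adding one site to an interval $A$ of at least $k$ sites changes $1/\max\{w(A),M\}$ by at most $\bar w/\max(k,M)^2$. Therefore
$$\Omega_i^M(B)\le\bar w\sum_\pm\sum_{k\ge1}\max(k,M)^{-2}1_{\mathcal P^\pm(i,k)} .$$
For the first claim it suffices to prove
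$$\sum_i\mathrm P(\mathcal P^\pm(i,k))\le CB^3k^{4/5}S.\tag{13}$$

We treat $\mathcal P^-$; the other sign uses the window on the other side of $i$. Put $m=\lceil k^{4/5}\rceil$ and $W=[i,i+m)$. By Lemma 4, the events $\mathcal O(i,m+4B^2)$ contribute at most $C(m+B^2)S$. Outside this event, $W\subset[1,n]$, and Lemma 2(a) shows that $f(t)$ is constant on $W$ for all $|t|\le B$.

Contract $W$ as in Lemma 2(c). The values of the contracted datum for which the fit is constant on $[i-k,i]$ form an interval, which is determined by the observations outside $W$. Thus $\mathcal P^-(i,k)$ has two consequences:

* $X(W)$ is within $2B$ of an endpoint of that interval;
* $d_j\le2B$ for some $j\in[i-k,i)$, by Lemma 2(a).

Obtain $X'$ by resampling $W$, and put $Z=Z(W)$. Choose $r_0$ so that $Z'\le r_0\sqrt m$ has probability at least $1/2$. Suppose that this occurs and that $(r-1)\sqrt m\le Z<r\sqrt m$. Then the second consequence and Lemma 2(a) show that $X'$ satisfies $\mathcal O(i,Cr^2B^2k)$.

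Conditionally on $X'$, the endpoints are fixed and the observations in $W$ have their original law. By (8) and the Cauchy–Schwarz inequality, the first consequence and $Z\ge(r-1)\sqrt m$ hold together with conditional probability at most $CB^{1/2}m^{-1/4}e^{-cr}$. By Lemma 4, the remaining contribution to (13) is at most
$$C\sum_{r\ge1}B^{1/2}m^{-1/4}e^{-cr}\,r^2B^2kS\le CB^3k^{4/5}S .$$
This proves (13).

For the second claim, on $|\varepsilon_i|\le B$ we have $\bar\kappa_i(B)\le\kappa_i^1+\Omega^1_i(B)$, and $\sum_i\kappa^1_i\le N$. By (12), also $\bar H_i(B)^2\le2H_i^2+CB^2\bar\kappa_i(B)$. Finally, the Hardy–Littlewood maximal inequality gives $\sum_iH_i^2\le C\|v\|^2$. ∎

The bounds in Lemma 5 are polynomial in $B$, so they can be integrated against exponential tails. In particular, let $\varepsilon_i'$ be an independent copy of $\varepsilon_i$ and put $B_i=1+|\varepsilon_i|+|\varepsilon_i'|$. Splitting according to $\lceil B_i\rceil$ gives
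$$\sum_i\mathrm E\big[B_i^2\{\bar\kappa_i(B_i)+\bar H_i(B_i)^2\}\big]\le CS.\tag{14}$$

**Lemma 6.** $\operatorname{Var}L+\operatorname{Var}\Gamma\le CS$.

*Proof.* Differentiate in $\varepsilon_i$, and write $A=A_i$. By Lemma 2(b),
$$|\partial L|\le CH_i,\qquad \partial\Gamma=v_i+g'(f_i)\,\varepsilon(A)/w(A).$$
The last term vanishes unless $f_i\in(a,b)$. In that case, put $e=|\sum_{j\in A}w_j(f_j-\eta_j)|\le C|A|H_i$. By (7), either $|\varepsilon(A)|=e$ or $\lambda\le|\varepsilon(A)|+e$. With (9), both cases give $|\varepsilon(A)|\le e+2|A|\mu_i$. Hence $|\partial\Gamma|\le C(H_i+\mu_i)$.

The function $\mu_i(t)$ is convex. So resampling $\varepsilon_i$ changes $L$ or $\Gamma$ by at most
$$CB_i\{\bar H_i(B_i)+\mu_i(\varepsilon_i)+\mu_i(\varepsilon_i')\}.$$
The Efron–Stein inequality, (9), (14) and Lemma 3 complete the proof. ∎

## Appendix C. Total variation and short pieces

In this section, $\hat\theta'$ is the fit to an independent sample. The dyadic grouping in the next proof is related to that of Gao et al. (2020).

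**Lemma 7.** *If each $\xi_i$ is a centered function of $X_i$ with $\|\xi_i\|_p\le1$, then $\mathrm E|\xi^\top v|\le C\rho\sqrt{RS}$. In particular, $\mathrm E|\Gamma|\le C\rho\sqrt{RS}$.*

*Proof.* By independence, $\mathrm E|\xi^\top(\hat\theta'-\theta)|\le C\sqrt R$. It remains to treat the positive and negative parts of $\hat\theta-\hat\theta'$. The arguments are the same, so let $y=(\hat\theta-\hat\theta')_+$. Note that $\mathrm E\|y\|^2\le CR$.

Cut the pieces of $\hat\theta'$ into $\nu$ cells of length at most $\lceil\lambda^2\rceil$. By Lemma 3, this can be done with $\mathrm E\nu\le CS$. Decomposing into level sets within each cell gives $y=\sum_J\delta_J1_J$ with $\delta_J>0$.

If $J$ contains neither endpoint of its cell, it is an excursion. By (9) and (10),
$$|\xi(J)|\le\sum_{i\in J}\{\mu_i(\xi)+\mu_i+C|v_i|\}.$$
These intervals contribute at most $\|y\|(\|\mu(\xi)\|+\|\mu\|+C\|v\|)$, whose mean is at most $C\sqrt{RS}$.

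Group the other intervals by their cell, by a cell endpoint that they contain, and by the integer $k$ with $2^{k-1}<|J|\le2^k$. There are at most $C\Lambda\nu$ possible groups. At most $2(K+\nu)$ are occupied, since the other end of each $J$ is a jump of $\hat\theta$ or the end of a cell. For each group put
$$\sigma=2^{k/2}\sum_{J\text{ in the group}}\delta_J,\qquad\zeta=2^{-k/2}\max_J|\xi(J)|,$$
where the maximum is over all intervals that could belong to the group. The intervals in a group are nested and all coefficients are positive, so $\sum\sigma^2\le2\|y\|^2$.

The Rosenthal and Doob inequalities give $\mathrm E[\zeta^p\mid\hat\theta']\le C$. Since $\zeta^2\le\rho^2+\rho^2\zeta^p/\Lambda$, the sum of $\zeta^2$ over occupied groups has mean at most $C\rho^2S$. The Cauchy–Schwarz inequality now gives $\mathrm E\sum\sigma\zeta\le C\rho\sqrt{RS}$. ∎

The next lemma uses the fact that a large jump allows the estimator to follow the noise on about $\Lambda$ different scales.

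**Lemma 8.** $T\le C\rho S/\Lambda$.

*Proof.* Let $\vartheta\in[\alpha,\beta]^n$ be random, with $\mathrm E\operatorname{pen}(\vartheta)\le\mathrm E\operatorname{pen}(\hat\theta)$. Optimality of $\hat\theta$ and Lemma 7 give
$$\mathrm E\,\varepsilon^\top(\vartheta-\theta)-C\,\mathrm E\|\vartheta-\theta\|^2\le\mathrm E\Gamma\le C\rho S.\tag{15}$$

Put $m=\lceil\min(\lambda,n)^{1/2}\rceil$. Let $\mathcal K$ be the set of integers $k$ with $\sqrt m\le4^k<m/2$. Then $|\mathcal K|\ge c\Lambda$ and $\sum_{\mathcal K}2^{-k}\le2m^{-1/4}$. The windows $(sm,(s+2)m]\cap[1,n]$, for integers $0\le s\le n/m-1$, cover every pair of adjacent sites. Windows whose indices $s$ have the same parity are disjoint.

Call a window *active* if $\hat\theta'$ is monotone on it and has a jump of size at least $2m^{-1/4}$ there. In each active window choose such a jump, and a side of it with at least $m/2$ sites. For $k\in\mathcal K$, let $e^k$ equal $\pm2^{-k}$ on the $4^k$ sites next to the jump on that side, and zero elsewhere. Choose the sign that reduces the jump.

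Adding $\sum_kc_ke^k$ with $c_k\in[0,1]$ preserves monotonicity on the window and its two end values. It therefore preserves the penalty and the bounds. Moreover,
$$\|e^k\|=1,\qquad\Big\|\sum_ke^k\Big\|^2=\sum_{k,k'}2^{-|k-k'|}\le3|\mathcal K|,\qquad\mathrm E[(\varepsilon^\top e^k)_+\mid\hat\theta']\ge c.$$
The last bound follows by comparing second and fourth moments.

Take $c_k=\delta1\{\varepsilon^\top e^k>0\}$ in all active windows of one parity, and add these vectors to $\hat\theta'$. Let $\nu$ be the expected number of such windows. Then (15) gives
$$(c\delta-C\delta^2)|\mathcal K|\nu\le CR+C\rho S.$$
With a small constant $\delta$, we obtain $\nu\le C\rho S/\Lambda$.

Next clip $\hat\theta'$ to $[\alpha_0,\beta_0]$, which increases neither its penalty nor its error. Repeat the argument with $e^k=-2^{-k}1_{[1,4^k]}$. These vectors are nondecreasing, so they do not increase the penalty. The bounds are respected for large $m$. This gives $1\le C\rho S/\Lambda$.

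Finally, jumps smaller than $2m^{-1/4}$ contribute at most $2m^{-1/4}S$ to $\mathrm E\,\mathrm{TV}(\hat\theta')$. Each active window contributes at most $\beta-\alpha$. By (11), windows on which $\hat\theta'$ is not monotone contribute at most $Cne^{-c\lambda}$ in expectation. ∎

Fix an integer $1\le M\le\sqrt\lambda$. For $M<i\le n-M$, put $U_i=[i-M,i+M]$ and $\Delta_i=|\hat\theta_{i+M}-\hat\theta_{i-M}|$. Then $\sum_i\Delta_i\le2M\,\mathrm{TV}(\hat\theta)$. Let $\mathcal T_i$ be the set of $t$ such that, with $\varepsilon_i$ replaced by $t$, the interval $U_i$ is tame and the piece of $\hat\theta(t)$ containing $i$ has at most $M$ sites. This set does not depend on $X_i$.

**Lemma 9.** *We have $\int_{\mathcal T_i}\partial_tv_i(t)\,dt\le\Delta_i$, and*
$$\mathrm E[K-K^M]\le CM^2\Lambda^{-\gamma/2}S+1_{(\mathrm I)}\mathrm EV .$$

*Proof.* Let $t\in\mathcal T_i$. Then $\hat\theta(t)$ is monotone on $U_i$, say nondecreasing. The piece containing $i$ has an upward jump at each end, so its value lies in $(\alpha,\beta)$ and it equals $A_i(t)$.

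By Lemma 2(b), the left jump persists for $s>t$. Thus $f_{i-M}(s)=f_{i-M}(t)$ for $s>t$, while $f_{i-M}(s)\le f_{i-M}(t)$ for $s<t$. Similarly, the right jump persists for $s<t$. Therefore, for every $s$,
$$\hat\theta_{i-M}(s)\le\hat\theta_i(t)\le\hat\theta_{i+M}(s).$$
The inequalities are reversed in the nonincreasing case. Taking $s=\varepsilon_i$ shows that the nondecreasing function $v_i(\cdot)$ maps $\mathcal T_i$ into an interval of length $\Delta_i$. This proves the first claim.

The difference $K-K^M$ is at most the number of pieces with at most $M$ sites. By (11), sites within $M$ of the boundary and sites with $U_i$ not tame account for at most $2M+ne^{-c\lambda}$ such pieces in expectation. Every remaining short piece contains a site with $\varepsilon_i\in\mathcal T_i$.

Assume (C). On $\mathcal T_i$ we have $\partial_tv_i\ge c/M$, so $\mathcal T_i$ has Lebesgue measure at most $CM\Delta_i$. Hölder's inequality gives $\mathrm P(\varepsilon_i\in\mathcal T_i)\le C\,\mathrm E(M\Delta_i)^\gamma$. At most $2MN$ of the $\Delta_i$ are nonzero, so a second application gives
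$$\sum_i\mathrm P(\varepsilon_i\in\mathcal T_i)\le C(MS)^{1-\gamma}(M^2T)^\gamma\le CM^2(T/S)^\gamma S .$$

Assume (I). A remaining piece $A$ has jumps of the same sign at both ends, so (7) gives $f=X(A)/w(A)$ on it. We use the spacing of fractions with small denominators, as in bounds for binary isotonic regression (Rossellini et al., 2026). Distinct values of this form differ by at least $(\bar wM)^{-2}$. The turning pieces divide $\hat\theta$ into $V+1$ monotone runs. Hence there are at most $V+1+CM^2\,\mathrm{TV}(\hat\theta)$ remaining pieces.

In both cases, the claim follows from $1\le T\le C\Lambda^{-1/2}S$, which is a consequence of Lemma 8. ∎

## Appendix D. Proof of Lemma 1

We first prove
$$\mathrm E|\Gamma-N^M|\le C(\rho M^{-1/5}S+MT).\tag{16}$$

**Step 1: truncation.** Let $\xi_i$ be the centered version of $\varepsilon_i1\{|\varepsilon_i|\le z\}$. Choose $z=C\log(2M)$ so that $\|\varepsilon_i-\xi_i\|_p\le1/M$. By Lemma 7,
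$$\mathrm E|\Gamma-\xi^\top v|\le C\rho S/M.$$

**Step 2: conditional expectations.** This step is a discrete analogue of the second-order Stein formula of Bellec and Zhang (2021). Let $\mathrm E_i$ integrate over $X_i$, and put $\mathsf D_i=I-\mathrm E_i$ and $Y_i=\xi_iv_i$. The $\mathsf D_i$ are commuting orthogonal projections in $L^2$. Hence
$$\mathrm E\Big(\sum_i\mathsf D_iY_i\Big)^2=\sum_{i,j}\mathrm E[(\mathsf D_i\mathsf D_jY_i)(\mathsf D_i\mathsf D_jY_j)]\le\sum_i\mathrm EY_i^2+\sum_{i\ne j}\mathrm E(\xi_i\mathsf D_jv_i)^2 .$$
By (12) and (14), the right side is at most $Cz^2S$. Therefore
$$\mathrm E\Big|\xi^\top v-\sum_i\mathrm E_i[\xi_iv_i]\Big|\le Cz\sqrt S\le C(M^{-1/5}S+M).$$

**Step 3: integration by parts.** We use the identity behind the zero bias transformation (Goldstein and Reinert, 1997; Fathi et al., 2022). Put $\tau_i(t)=\mathrm E[\xi_i1\{\varepsilon_i>t\}]$. Then
$$|\tau_i(t)|\le Ce^{-c|t|},\qquad\int\tau_i(t)\,dt=\mathrm E[\xi_i\varepsilon_i]=w_i\psi''(\theta_i)+O(1/M).$$
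By Fubini's theorem and Lemma 2(b),
$$\mathrm E_i[\xi_iv_i]=\int\tau_i(t)\,\partial_tv_i(t)\,dt=\int\tau_i(t)\,\frac{g'(f_i(t))}{w(A_i(t))}\,dt .$$
We make three replacements, each time bounding the expected absolute error summed over $i$.

First, replace $1/w(A_i(t))$ by $\kappa_i^M(t)$. This changes $\partial_tv_i(t)$ by at most its own value, which is bounded by $C$. For $M<i\le n-M$, a change occurs only if $t\in\mathcal T_i$ or $U_i$ is not tame for the modified data. By Lemma 9 and (11), the error is at most $C(MT+ne^{-c\lambda})$.

Second, replace $g'(f_i(t))$ by $1/\psi''(\theta_i)$. These differ by at most $C|v_i(t)|$. This also holds when $f_i(t)\notin(a,b)$, because then $|v_i(t)|\ge c$. Moreover,
$$|v_i(t)|\,\kappa^M_i(t)\le M^{-1/2}\{v_i(t)^2+\kappa_i^1(t)\}.$$
By Lemma 5, the error is at most $CM^{-1/2}S$.

Third, replace $\kappa^M_i(t)$ by its observed value $\kappa_i^M$. The difference is at most $\Omega^M_i(1+|t|+|\varepsilon_i|)$. By Lemma 5, the error is at most $CM^{-1/5}S$.

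What remains is $\sum_i\{w_i+O(1/M)\}\kappa_i^M=N^M+O(N/M)$. This proves (16).

**Step 4: comparison of $S$ with $R$.** Take $M=\lceil\Lambda^{\gamma/8}\rceil$. By (2),
$$N\le N^M+(K-K^M)+CL.$$
Combining (16) with Lemmas 3, 7, 8 and 9 gives
$$S\le CR+C\rho\sqrt{RS}+C\big(\rho\Lambda^{-\gamma/40}+\rho\Lambda^{-7/8}+\Lambda^{-\gamma/4}\big)S .$$
Additive constants have been absorbed using $1\le T\le C\rho S/\Lambda$. For large $\Lambda$, the last term is at most $S/2$. Hence
$$S\le C\rho^2R.$$
Lemma 8 now shows that $R\ge c\Lambda/\rho^3\ge1$.

Part (a) follows from (16). Part (b) follows from Lemmas 6, 7 and 8; here $\mathrm E\Gamma\ge0$ because $v_i$ is nondecreasing in $X_i$. Parts (c) and (d) follow from Lemmas 3 and 9. ∎
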